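# S-vine Copulas Identify Latent Factors under Linear and Nonlinear Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han and Li (2025) choose the rotation in an approximate factor model by fitting a stationary vine (S-vine) copula with unknown margins, and assume that this choice is unique. We show that the S-vine structure identifies much more than a rotation. Under an arbitrary unknown nonlinear mixing map, the law of two consecutive observations determines two Rosenblatt transforms of the factors. A D-vine process is therefore identified factor by factor, and an M-vine process up to a triangular map, without independence, sparsity or auxiliary variables. We prove this for generic nonparametric pair copulas, and for Clayton, Frank and Joe pair copulas with parameters outside a closed null set. Under linear mixing, the only ambiguity in the generic nonparametric model, besides order and scale, is the addition of a parent factor to a leaf. For M-vines built from the three families, a mild tail condition removes this ambiguity and yields a consistent estimator. Examples with a uniform or a logistic margin show that the condition cannot be dropped.

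*Keywords:* Differential algebra; Factor rotation; Identification; Nonlinear factor model; Stationary vine copula

*JEL Classification:* C14; C32; C38

## 1. Introduction

### 1.1. Background

In the approximate factor model
$$X_t=\Lambda F_t+\varepsilon_t, \tag{1.1}$$
principal components recover the $K$ factors $F_t$ only up to an invertible matrix. This does not matter for conditional means. It does matter for a model of the distribution of the factors, because a copula changes when its variables are mixed.

Han and Li (2025) turn this sensitivity into a method. They require the factors to follow an S-vine copula, leave the margins unspecified, and estimate the rotation together with the copula. They assume that the population likelihood has a unique maximum, and support the assumption with contour plots for two factors.

The assumption raises a basic question: what does an S-vine structure reveal about the coordinates in which it holds? The factors are dependent within and across dates, no two of them need be conditionally independent, and the margins are infinite-dimensional nuisance parameters. We study this question for (1.1) and for the nonlinear model $X_t=g(F_t)$, where $g$ is an unknown embedding.

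### 1.2. Literature review

Nagler et al. (2022) introduce S-vines and characterize their graphs. The class contains the M-vines of Beare and Seo (2015) and the D-vines of Smith (2015). These papers treat the series as observed.

For independent sources, linear mixing is identified when at most one source is Gaussian (Comon, 1994). Independence can be replaced by restrictions on moment or cumulant tensors (Mesters and Zwiernik, 2024), or by changes of scale across domains (Xu et al., 2026). Bach and Jordan (2003) consider tree-structured sources and observe that a leaf can be mixed with its parent. The same invariance appears below. Copula criteria for source separation are proposed by Ma and Sun (2007) and Ourdou et al. (2022), among others.

Under nonlinear mixing, independence alone does not identify the sources (Hyvärinen and Pajunen, 1999). Serial dependence restores identification when the source processes are mutually independent (Hyvärinen and Morioka, 2017; Schell and Oberhauser, 2023). Results that allow contemporaneous dependence use interventions (Lippe et al., 2023), grouped observations (Morioka and Hyvärinen, 2024), a sparse latent graph (Li et al., 2025), or nonstationarity (Yamada et al., 2026). None of these is available in a stationary S-vine with a complete dependence graph.

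Our proofs borrow several classical ideas. For parametric families we use the independence criterion of Kolchin (1968) and pole arguments for towers of elementary functions, as in Risch (1979). Fefferman (1994) uses singularities and irrationality conditions in a similar spirit to identify neural networks. For nonparametric copulas we combine the elimination of arbitrary functions from a superposition, which goes back to Ostrowski (1920), with a comparison of tangent spaces in the manner of Terracini's lemma.

### 1.3. Contribution

The starting point is that, after two Rosenblatt transforms, the density of $(F_t,F_{t+1})$ depends only on the $K^2$ lag-one pair copulas. We show that this density determines its own coordinates. This gives three results.

First, for Clayton, Frank and Joe lag-one copulas, the two transforms are identified under arbitrary nonlinear mixing, outside a closed null set of parameters (Theorem 3.1). The margins and the remaining pair copulas are unknown and nonparametric.

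Second, the same conclusion holds for generic nonparametric pair copulas, against every smooth S-vine alternative. In that model we also find exactly which linear maps remain unidentified (Theorem 3.2). The simplifying assumption, usually adopted for tractability, is thus an identifying restriction.

Third, we prove the uniqueness assumed by Han and Li for M-vines from their three non-Gaussian families, outside the same null set (Theorem 4.1 and Corollary 4.2). The result allows any number of factors and covers normal and Student margins. We also show that uniqueness can fail without any Gaussian ingredient.

### 1.4. Organization of the paper

Section 2 sets up the problem and Section 3 states the identification theorems. Section 4 applies them to (1.1), and Section 5 concludes. Appendix A proves the main results, using the technical lemmas of Appendix B.

We write $\partial_1C$ and $\partial_2C$ for the partial derivatives of a pair copula and $c=\partial_1\partial_2C$ for its density. A *reflection* of a cube replaces some coordinates $u$, possibly none, by $1-u$. The reflections of a pair copula are its usual rotations by multiples of $90^\circ$. A *scaled permutation* is the product of a permutation matrix and an invertible diagonal matrix.

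## 2. Model and Identification Problem

### 2.1. Model setting: S-vine processes

An edge $e=(a,b\mid D_e)$ of a vine carries the conditional copula $C_e$ of variables $a$ and $b$ given those in $D_e$. Under the simplifying assumption, $C_e$ does not depend on the conditioning values. The joint density is then
$$\prod_j g_j(x_j)\prod_e c_e(\alpha_e,\beta_e). \tag{2.1}$$
Here $g_j=G_j'$ are the marginal densities, and $\alpha_e,\beta_e$ are the conditional distribution functions of $a,b$ given $D_e$. In the first tree the arguments are the $G_j(x_j)$. Each later argument equals $\partial_2C_{e'}(\alpha_{e'},\beta_{e'})$ or $\partial_1C_{e'}(\alpha_{e'},\beta_{e'})$ for an edge $e'$ of the preceding tree.

Let $(F_t)$ be a stationary process in $\mathbb R^K$, $K\ge2$, that follows a simplified S-vine. By Theorem 2 and Corollary 1 of Nagler et al. (2022), the graph is determined by a cross-sectional vine and two compatible orderings $\sigma,\tau$ of the factors. The vine of $(F_t,F_{t+1})$ consists of two copies of the cross-sectional vine and $K^2$ *lag-one* edges. The lag-one copula $C_{ij}$ links $F_{\sigma(i),t}$ and $F_{\tau(j),t+1}$, given
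$$F_{\sigma(1),t},\dots,F_{\sigma(i-1),t},\qquad F_{\tau(1),t+1},\dots,F_{\tau(j-1),t+1}.$$
In an M-vine, the cross-sectional first tree is a path, and $\sigma=\tau$ runs along it. In a D-vine, $\sigma$ and $\tau$ run along the path in opposite directions.

**Definition 1.** An S-vine process is *regular* if:

(i) each margin has a continuous positive density on an open interval, which carries all its mass;

(ii) each cross-sectional and lag-one pair copula is $C^\infty$ on $(0,1)^2$ with positive density, and all maps $\partial_2C(\cdot,w)$ and $\partial_1C(u,\cdot)$ send $(0,1)$ onto itself.

It is *smooth* if the marginal densities are also $C^\infty$.

The state space of a regular process is an open box.

**Definition 2.** A *rival* of a regular process $F$ is a regular S-vine process $\widetilde F_t=\varphi(F_t)$, where $\varphi$ is a $C^1$ diffeomorphism between the state spaces. The rival may have any vine, margins and pair copulas. It is *smooth* if $\widetilde F$ is smooth and $\varphi$ is $C^\infty$.

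Two representations $g(F_t)=\widetilde g(\widetilde F_t)$ by embeddings with the same image give $\varphi=\widetilde g^{-1}\circ g$. In (1.1), $\varphi$ is linear. A tilde always marks an object belonging to the rival.

### 2.2. Reduction to the lag-one kernel

Let $\rho_\sigma$ be the Rosenblatt transform of $F_t$ in the order $\sigma$. Its $i$-th coordinate is the conditional distribution function of factor $\sigma(i)$ given factors $\sigma(1),\dots,\sigma(i-1)$. It is a diffeomorphism onto $(0,1)^K$ and makes $F_t$ uniform.

For an $m\times n$ array of pair copulas, define
$$\alpha_{i1}=r_i,\qquad \beta_{1j}=s_j,\qquad \alpha_{i,j+1}=\partial_2C_{ij}(\alpha_{ij},\beta_{ij}),\qquad \beta_{i+1,j}=\partial_1C_{ij}(\alpha_{ij},\beta_{ij}),$$
and call
$$\kappa(r,s)=\prod_{i,j}c_{ij}(\alpha_{ij},\beta_{ij}),\qquad r\in(0,1)^m,\ s\in(0,1)^n, \tag{2.2}$$
its *kernel*. By (2.1), the kernel of the lag-one array is the density of $(\rho_\sigma(F_t),\rho_\tau(F_{t+1}))$.

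For a rival, put $\Psi=\widetilde\rho_{\widetilde\sigma}\circ\varphi\circ\rho_\sigma^{-1}$ and $\Psi'=\widetilde\rho_{\widetilde\tau}\circ\varphi\circ\rho_\tau^{-1}$. These are volume-preserving $C^1$ diffeomorphisms of the cube, and
$$\kappa(r,s)=\widetilde\kappa(\Psi(r),\Psi'(s)). \tag{2.3}$$
We call any such pair an *isomorphism* of arrays, and write $\widetilde r=\Psi(r)$ and $\widetilde s=\Psi'(s)$. Our aim is the rigidity property
$$\Psi\text{ and }\Psi'\text{ are reflections.} \tag{R}$$

**Proposition 2.1.** *Suppose that (R) holds. Then each $\widetilde C_{ij}$ is a reflection of $C_{ij}$. After relabelling the rival's factors, $\widetilde\sigma=\sigma$ and $\widetilde\tau=\tau$, and $\varphi_k$ depends only on the factors that come no later than $k$ in both orderings. In particular, for a D-vine each $\varphi_k$ is a strictly monotone function of $x_k$ alone.*

For a D-vine this is the most that unknown margins allow. For a first-order M-vine the triangular ambiguity is also unavoidable. If $\widetilde\rho$ is the Rosenblatt transform of any other regular vine law on the same path, then $\widetilde\rho^{-1}(\rho_\sigma(F_t))$ is a rival.

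## 3. Identification

### 3.1. Clayton, Frank and Joe pair copulas

Let $\mathcal A$ consist of the Clayton ($\theta>0$), Frank ($\theta\ne0$) and Joe ($\theta>1$) copulas, their reflections, and the independence copula. The *type* of an array from $\mathcal A$ lists the family and reflection of each entry.

An array is *non-resonant* if it contains no independence copula and its Clayton and Joe parameters are algebraically independent over $\mathbb Q$. Every array of Frank copulas is non-resonant. So is almost every array of any type without independence entries.

**Theorem 3.1.** *Fix a $K\times K$ type without independence entries, with parameter space $\Theta\subset\mathbb R^{K^2}$. There is a relatively closed set $\mathcal N\subset\Theta$, a finite union of submanifolds of dimension less than $K^2$, with the following property.*

*Let $F$ be a regular S-vine process whose lag-one array has this type and parameter $\theta$. Let $\widetilde F$ be a rival whose lag-one copulas belong to $\mathcal A$. Then (R) holds if either*

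*(i) both lag-one arrays are non-resonant, or*

*(ii) $\theta\notin\mathcal N$.*

In (ii), the rival's families and parameters are unrestricted within $\mathcal A$. Part (i) is explicit. For example, it covers the Frank design in Table 2 of Han and Li (2025), against all Frank rivals with non-zero lag-one parameters.

**Remark 1.** Some exceptions are necessary. The $2K$-dimensional Clayton copula is a simplified vine with Clayton pair copulas (Stöber et al., 2013). It is exchangeable, so (R) fails for it. Gaussian copulas cannot simply be added to the theorem either, since every invertible linear image of a Gaussian process is a rival.

### 3.2. Nonparametric pair copulas

At a point of the state space of $(F_t,F_{t+1})$, let $J$ be the list of derivatives
$$\partial_1^k\partial_2^lC_e(\alpha_e,\beta_e),\qquad k+l\ge2,$$
over all edges of the two-period vine.

Call a factor $\ell$ *pendant* if it is a leaf of the cross-sectional first tree and $\ell\notin\{\sigma(1),\tau(1)\}$. Its neighbour in that tree is its *parent* $\pi(\ell)$. A *leaf shear* replaces $x_\ell$ by $x_\ell+a_\ell x_{\pi(\ell)}$ for each pendant $\ell$, with real coefficients $a_\ell$. An M-vine has one pendant factor and a D-vine has none.

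**Theorem 3.2.** *For each S-vine graph there is a non-zero polynomial $Q$, with integer coefficients and in finitely many entries of $J$, such that the following statements hold. Call the pair copulas generic if $Q(J)\ne0$ on a dense set of points.*

*(i) If $F$ is smooth with generic pair copulas, every smooth rival satisfies (R).*

*(ii) For such $F$, if $AF_t$ is a smooth rival, then $A$ is a leaf shear followed by a scaled permutation. Conversely, a leaf shear of any S-vine process with densities is an S-vine process on the same graph. Only the margins of the pendant factors and the copulas linking them to their parents change.*

*(iii) Genericity does not depend on the margins. It holds on a countable intersection of open dense sets of regular pair copulas, in the topology of $C^\infty$ convergence on compact sets. For real-analytic pair copulas it suffices that $Q(J)\ne0$ at one point, and there are polynomial copulas for which this holds.*

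**Remark 2.** Genericity is required only of the true pair copulas. The rival may be as degenerate as regularity permits. If a connected real-analytic parametric family has one generic member, then almost all its members are generic. The proof does not compute $Q$, which is why the families of Theorem 3.1 need a separate argument.

## 4. Application to the Approximate Factor Model

For a D-vine, (R) already forces a linear $\varphi$ to be a scaled permutation. Han and Li use M-vines, for which (R) gives only a triangular matrix. The cross-sectional copulas remove the remaining freedom.

A distribution function $G$ has an *exponential left tail* if, for every $h>0$, the ratio $G(x-h)/G(x)$ has a limit in $(0,1)$ as $x\to-\infty$. Exponential right tails are defined symmetrically.

**Assumption 1.** Each margin has a continuous positive density on $\mathbb R$, and at least one of its two tails is not exponential.

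Normal, Student and skewed Student margins satisfy this assumption.

**Theorem 4.1.** *Let $F_t$ and $AF_t$ be regular M-vine processes, with $A$ invertible, whose cross-sectional and lag-one copulas belong to $\mathcal A$. Suppose that $F$ satisfies Assumption 1 and that condition (i) or (ii) of Theorem 3.1 holds. Then $A$ is a scaled permutation.*

To turn this into an estimator, let $C_\vartheta$ denote the copula of $p+1$ consecutive dates of an M-vine of Markov order $p\ge1$ with pair copulas in $\mathcal A$. For a law $\nu$ of such a block, let $H\nu$ be its image when $H$ is applied at each date. Let $\Delta(\nu,H,\vartheta)$ be the Prokhorov distance between $H\nu$ and the law with copula $C_\vartheta$ and the same margins as $H\nu$.

**Corollary 4.2.** *Let $F$ be an ergodic M-vine process of order $p$ with pair copulas in $\mathcal A$, satisfying Assumption 1 and condition (ii) of Theorem 3.1.*

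*(i) Let $T\ge2$ and suppose that the log-density of $(F_1,\dots,F_T)$ is integrable. Consider the expected log-likelihood of the model that gives $HF_t$ its true margins and an M-vine copula from $\mathcal A$. At every maximizer, $H$ is a scaled permutation.*

*(ii) Suppose that $T^{-1}\sum_t\|\widehat F_t-R_0F_t\|^2\to_P0$ for an invertible matrix $R_0$. Let $\widehat\nu$ be the empirical law of $(\widehat F_t,\dots,\widehat F_{t+p})$. Let $(\widehat H,\widehat\vartheta)$ minimize $\Delta(\widehat\nu,H,\vartheta)$ over a compact set of invertible matrices and parameters that contains a correctly specified pair. Then the distance from $\widehat HR_0$ to the scaled permutations tends to zero in probability.*

Part (i) is the uniqueness postulated in Section 2.2 of Han and Li (2025). It concerns global maxima and does not exclude other roots of their estimating equations. Their Proposition 3.1 gives conditions under which principal components satisfy the hypothesis of (ii).

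The next examples show that neither half of Assumption 1 can be dropped. Take $K=2$, and let $(U,W)$ have the cross-sectional copula. The serial pair copulas are arbitrary, since a leaf shear leaves them unchanged.

**Example 1 (Frank copula, uniform margin).** For the Frank copula, $\operatorname{logit}\partial_1C(u,w)=f(w)-\theta u$, where $f$ is increasing from $(0,1)$ onto $\mathbb R$. Choose the margins so that $F_1=U$ and $F_2=f(W)$. Then $F_2=\theta F_1+L$, with $L$ standard logistic and independent of $F_1$. Hence $(F_1,F_2+aF_1)$ has the Frank copula with parameter $\theta+a$. A whole line of rotations fits the Frank M-vine exactly.

**Example 2 (Clayton copula, logistic margin).** Let $F_2=-\log(W^{-\theta}-1)$. Then $\partial_1C(U,W)$ is an increasing function of $E=F_2-\theta\log U$, so $E$ is independent of $U$. With $F_1=\operatorname{logit}U$,
$$F_2-\theta F_1=\theta\log(1-U)+E.$$
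Thus $(-F_1,F_2-\theta F_1)$ has the same Clayton copula as $(F_1,F_2)$.

## 5. Conclusion

The lag-one pair copulas of an S-vine generically determine two Rosenblatt transforms of the factors, however the factors are mixed. How much this reveals depends on the graph. A D-vine identifies every factor, whereas an M-vine identifies a triangular system and needs further restrictions to fix the rest. The choice of vine is therefore also a choice of identifying assumption. We leave open an explicit description of $\mathcal N$, and the case of lag-one arrays that combine Gaussian and non-Gaussian copulas.

## Appendix A. Proofs of the main results

We use two consequences of (2.2). First, the product of the densities in the last row is $\partial\alpha_{m,n+1}/\partial r_m$. Integrating over $r_m$ therefore deletes that row, and the same holds for columns. Second,
$$\kappa(r,s)=\kappa_1(r_1,s)\,\kappa_-\big(r_2,\dots,r_m;\,b(r_1,s)\big), \tag{A.1}$$
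where $\kappa_1$ is the kernel of the first row, $\kappa_-$ is the kernel of the other rows, and $b=(\beta_{2j})_j$. For fixed $r_1$, the map $s\mapsto b(r_1,s)$ is a triangular diffeomorphism of the cube with Jacobian $\kappa_1(r_1,s)$.

**Proof of Proposition 2.1.** The copula $C_{ij}$ is the conditional copula of $(r_i,s_j)$ given the earlier coordinates of $r$ and $s$. This proves the first claim.

Rosenblatt transforms and their inverses are triangular. By (R), $\varphi_{\widetilde\sigma(i)}$ depends only on $x_{\sigma(1)},\dots,x_{\sigma(i)}$ and has a non-zero derivative in the last of these. The same holds for $\tau$. The determinant expansion of a permuted triangular invertible matrix has exactly one non-zero term. Hence $\widetilde\sigma\sigma^{-1}=\widetilde\tau\tau^{-1}$, and we relabel by this permutation. $\square$

**Proof of Theorem 3.1(i).** We show by induction on $m$ that $\Psi$ is a reflection for every isomorphism of non-resonant $m\times n$ arrays. The claim for $\Psi'$ follows by transposition. For $m=1$, a volume-preserving diffeomorphism of $(0,1)$ is a reflection.

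Let $m\ge2$. By Lemma B.2 there are points $\widetilde s^1,\dots,\widetilde s^m$ such that $\widetilde\Gamma(\widetilde r)=(\widetilde\kappa(\widetilde r,\widetilde s^k))_k$ is a local analytic diffeomorphism on a dense open set. By (2.3), $\widetilde\Gamma\circ\Psi$ is analytic. So $\Psi$ is analytic on a dense open set, and likewise $\Psi'$.

Lemma B.1 and continuity give $dr_1\wedge d\widetilde r_1=0$ everywhere. Thus $\widetilde r_1$ is a function of $r_1$ with non-vanishing derivative. Both variables are uniform, so $\widetilde r_1$ equals $r_1$ or $1-r_1$.

Fix $r_1$. Then $\Psi$ restricts to a volume-preserving diffeomorphism $\Psi_{r_1}$ in the other coordinates. Integrating (2.3) over them gives $\kappa_1(r_1,s)=\widetilde\kappa_1(\widetilde r_1,\Psi'(s))$. Hence the map $b(r_1,s)\mapsto\widetilde b(\widetilde r_1,\Psi'(s))$ preserves volume. By (A.1), this map and $\Psi_{r_1}$ form an isomorphism of the arrays with their first rows removed. By induction $\Psi_{r_1}$ is a reflection, and by continuity it is the same reflection for all $r_1$. $\square$

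**Proof of Theorem 3.1(ii).** "Definable" refers to the real exponential field, which is o-minimal (Wilkie, 1996). We use $C^1$ cell decomposition and definable choice (van den Dries, 1998). In particular, the closure of a definable null set is a finite union of lower-dimensional submanifolds, and a definable set that is not null has interior.

There are finitely many types, and each kernel is definable jointly in its parameters and arguments. Let $\Theta_0$ be the definable set of $\theta\in\Theta$ at which the conclusion of Lemma B.2 holds for both rows and columns. It contains all non-resonant parameters.

*Step 1: the isomorphisms with $\theta\in\Theta_0$ form a definable family.* Consider an isomorphism to an array from $\mathcal A$ with parameter $\widetilde\theta$. Choose $s^1,\dots,s^K$ as in Lemma B.2 and put $\widetilde s^k=\Psi'(s^k)$. For $\widetilde r$ in a dense set, $\Psi^{-1}(\widetilde r)$ is a solution $r$, with non-zero Jacobian, of
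$$\kappa_\theta(r,s^k)=\widetilde\kappa_{\widetilde\theta}(\widetilde r,\widetilde s^k),\qquad k=1,\dots,K.$$
Such solutions are isolated, hence finite in number.

Write $v=(\theta,\widetilde\theta,(s^k),(\widetilde s^k))$ and take a cell decomposition of the set of all these solutions $(v,\widetilde r,r)$. Over each cell in $(v,\widetilde r)$, they form finitely many disjoint continuous graphs. Fix $v$. On each open slice of a cell, $\Psi^{-1}$ coincides with one of the graphs, by continuity and connectedness. The union of the open slices is dense.

The graph of $\Psi^{-1}$ is therefore the relative closure of the $v$-slice of one of finitely many definable sets. The same holds for the inverse of $\Psi'$. Being an isomorphism is a first-order condition on such a pair, which proves the claim.

*Step 2: resonant rivals occur only on a null set.* The arrays that fail to be non-resonant lie in countably many semialgebraic parameter sets $Z$ of dimension less than $K^2$. For each $Z$, let $S_Z$ be the set of $\theta\in\Theta_0$ whose array is isomorphic to one in $Z$. By Step 1, $S_Z$ is definable.

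Suppose that $S_Z$ is not null. On some open subset, definable choice gives a $C^1$ map $\theta\mapsto\widetilde\theta\in Z$ of constant rank less than $K^2$, with the two arrays isomorphic. By Fubini's theorem, some fibre of this map contains infinitely many non-resonant parameters. Their arrays are mutually isomorphic. By part (i), their entries are reflections of one another, which allows only finitely many parameter values. Hence $S_Z$ is null.

*Step 3: conclusion.* Let $B$ consist of $\Theta\setminus\Theta_0$ and all $\theta\in\Theta_0$ that admit an isomorphism violating (R). It is definable by Step 1, and null by part (i) and Step 2. Take $\mathcal N$ to be its closure in $\Theta$. $\square$

**Proof of Theorem 3.2.** We first prove (i) and (ii) for formal power series with transcendental coefficients, and then transfer the result to smooth functions.

*Step 1: the formal problem.* Expand the relevant identity at a point and centre every argument at its value there. For (i), the identity is (2.3). For (ii), it states that the density (2.1) of $(F_t,F_{t+1})$ is a non-zero constant times the rival's density at $(A\oplus A)x$.

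After centring, each $C_e$ enters only through its Taylor terms of degree at least two, that is, through $J$. All substituted series have zero constant term. The identity is therefore a countable system of polynomial equations over $\mathbb Q$ in $J$ and in the other Taylor coefficients and matrix entries.

Consider a solution over a field $\mathbb K$ of characteristic zero in which the entries of $J$ are algebraically independent over $\mathbb Q$. Assume that the constant terms of all densities and Jacobian determinants are non-zero. Let $\mathbb M$ be the fraction field of the power series ring. For each edge, let $P_e$ be the plane spanned over $\mathbb M$ by $d\alpha_e$ and $d\beta_e$.

An argument $\alpha$ attached to variable $a$ is obtained from its uniform coordinate $u_a$ by passing through a chain of edges that have $a$ as a conditioned variable. Its derivative in $u_a$ is a product of densities, hence non-zero. If $h$ is the other conditioned variable of an edge in the chain, then
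$$\frac{\partial\alpha}{\partial u_h}\ne0,\qquad \frac{\partial^2}{\partial u_a\partial u_h}\log\frac{\partial\alpha/\partial u_a}{\partial\alpha/\partial u_h}\ne0. \tag{A.2}$$
Indeed, the constant terms are rational functions of $J$, so it suffices to check one specialization. Make all other pair copulas independence copulas, and choose the remaining one so that $\alpha=u_a+u_h+u_a^2u_h$. The two constant terms are then $1$ and $2$.

By (A.2), distinct edges have planes involving distinct sets of coordinate differentials. The planes $P_e$ are therefore distinct.

*Step 2: the rival has the same planes.* Fix an edge $e$ and a monomial $f$ of degree at least two. By algebraic independence, there is a derivation $\delta$ of $\mathbb K$ which, acting on coefficients, satisfies $\delta C_e=f$ and $\delta C_{e'}=0$ for $e'\ne e$. Take the logarithmic derivative of the identity with respect to $\delta$. By the chain rule, the true pair copulas contribute
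$$c_e^{-1}\,\partial_1\partial_2f(\alpha_e,\beta_e)+h_1\,\partial_1f(\alpha_e,\beta_e)+h_2\,\partial_2f(\alpha_e,\beta_e),$$
where $h_1,h_2\in\mathbb M$ do not depend on $\delta$.

There are finitely many other terms. Each is a fixed element of $\mathbb M$ times a power series, depending on $\delta$, in one of the following tuples:

- the pair $(\widetilde\alpha_{e'},\widetilde\beta_{e'})$ of a rival edge;
- in (i), the tuple $r$ or the tuple $s$, from $\delta\Psi$ and $\delta\Psi'$;
- in (ii), a single linear form in $x$, from the margins, the entries of $A$ and the constant.

By Lemma B.3, $P_e$ lies in the span of the differentials of one of these tuples. In (i), $P_{ij}$ involves both $dr_i$ and $ds_j$, so the tuple is neither $r$ nor $s$. In (ii), a plane does not lie in a line. Hence $P_e=\widetilde P_{e'}$ for some rival edge. The true planes are distinct and the two models have equally many edges, so their collections of planes coincide.

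*Step 3: the formal version of (i).* The plane $P_{i1}$ meets $\operatorname{span}(dr)$ in the line spanned by $dr_i$. For $j\ge2$, the plane $P_{ij}$ meets it only in zero. This is because only $d\beta_{ij}$ has a $ds_j$ component, while $d\alpha_{ij}$ has a $ds_1$ component by (A.2).

Since $\widetilde P_{i1}$ contains $d\widetilde r_i$, there is a permutation $\eta$ such that $\widetilde P_{i1}=P_{\eta(i),1}$ and $d\widetilde r_i$ is proportional to $dr_{\eta(i)}$. Now $\widetilde P_{i1}$ lies in the span of $d\widetilde r_1,\dots,d\widetilde r_i$ and $ds$, so it involves at most $i$ of the $dr_k$. By (A.2), $P_{\eta(i),1}$ involves $\eta(i)$ of them. Thus $\eta(i)\le i$ for all $i$, and $\eta$ is the identity. The Jacobian matrix of $\Psi$ is diagonal, and by symmetry so is that of $\Psi'$.

*Step 4: the formal version of (ii).* The planes of the first tree are spanned by constant covectors, in both models. No other true plane has this property. If $P_e$ did, with $e=(a,b\mid D_e)$ and $D_e\ne\emptyset$, then its unique line with no $dx_b$ component would be constant. This line contains $d\alpha_e$. The ratio in (A.2) would then be a function of $u_a$ times a function of $u_h$, contradicting (A.2).

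The two models therefore have the same first-tree planes. The lines in which two such planes meet are exactly the coordinate lines of the non-leaves. Hence the rival's non-leaf variables are non-zero multiples of the true non-leaf variables. Each remaining rival variable is a combination of a true leaf and its neighbour, with a non-zero coefficient on the leaf.

Suppose that a row of $A$ has two non-zero entries. At date $t$ they belong to a leaf $\ell$ and its neighbour $\pi$, and another row of $A$ is supported on $\pi$ alone. At date $t+1$ the leaf must again be $\ell$. Otherwise a third row would be supported on $\ell$ alone, and $A$ would be singular. A factor that is a leaf at both dates is pendant, so $A$ has the stated form.

*Step 5: construction of $Q$.* There are finitely many ways for the conclusions of Steps 3 and 4 to fail at a point. Either a specified off-diagonal Jacobian entry is non-zero, or the rival has a specified vine and $A$ has a specified forbidden pattern of zero and non-zero entries.

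For each failure, add the corresponding conditions to the system of Step 1. Express every non-vanishing condition by adjoining an inverse. Let $\mathcal R$ be the $\mathbb Q$-algebra with these generators and relations.

If $\mathbb Q[J]\to\mathcal R$ were injective, the localization of $\mathcal R$ at the non-zero elements of $\mathbb Q[J]$ would be a non-zero ring. Its quotient by a maximal ideal would be a field containing $\mathbb Q(J)$ and carrying a solution excluded by Step 3 or 4. So the map has a non-zero polynomial in its kernel, and this polynomial vanishes at every real solution. Let $Q$ be the product of these finitely many polynomials, with denominators cleared.

For generic pair copulas, the direct part of (ii) follows at once. In (i), the Jacobians of $\Psi$ and $\Psi'$ are diagonal on a dense set, hence everywhere. A coordinatewise volume-preserving diffeomorphism of the cube is a reflection.

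*Step 6: the converse in (ii).* For an edge $e=(a,b\mid D_e)$, the set $\{a,b\}\cup D_e$ is connected in the first tree, and remains connected when $a$ or $b$ is removed. Suppose it contains a pendant variable and has at least three elements. Then it contains the parent, whose removal would disconnect it. So the parent belongs to $D_e$.

The shear thus preserves the conditioning $\sigma$-field and shifts each conditioned variable by a quantity measurable with respect to it. The conditional copula is unchanged. Edges containing no pendant variable are unaffected.

*Step 7: proof of (iii).* On the copula scale, $J$ does not involve the margins. Fix a ball in $(0,1)^{2K}$. The condition that $Q(J)\ne0$ somewhere in the ball is open.

To see that it is dense, choose a point in the ball at which each cross-sectional copula has different arguments at the two dates. Add to the pair copulas small compactly supported smooth functions whose first derivatives vanish at these arguments. This preserves regularity and all arguments, and moves the finitely many relevant entries of $J$ through an open set. So $Q(J)$ can be made non-zero. Now intersect over a countable base of balls.

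For analytic pair copulas, $Q(J)$ is analytic on the cube, so one non-zero value suffices. Finally, the same perturbation can be made from independence copulas using functions $u(1-u)w(1-w)P(u,w)$ with $P$ a small polynomial. $\square$

**Proof of Theorem 4.1.** By Theorem 3.1 and Proposition 2.1, after relabelling and rescaling, both M-vines have the order $1,\dots,K$ and $A$ is lower triangular with unit diagonal. Sign changes are harmless because $\mathcal A$ is closed under reflections.

Suppose that $A\ne I$. Let $k$ be the first row with a non-zero off-diagonal entry, and let $l<k$ be the smallest index with $a=A_{kl}\ne0$. Condition on fixed values of factors $l+1,\dots,k-1$, which are the same in both models. Write $(V,Y)$ for factors $l$ and $k$ under this conditional law. Then both $(V,Y)$ and $(V,Y+aV)$ have copulas in $\mathcal A$.

The distribution function $G^*$ of $V$ is $G_l$ followed by maps $\partial_2C(\cdot,w)$ with $w$ fixed. By Lemma B.4(i), a tail of $G^*$ is exponential if and only if the corresponding tail of $G_l$ is.

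At either end of the range of $V$, the two copulas cannot both be tight in the sense of Lemma B.4(ii). Otherwise the conditional laws of $Y$ and $Y+av$ given $V=v$ would both converge as $|v|\to\infty$. Each copula collapses at no more than one end. So at each end exactly one copula collapses and the other is tight.

Consider $v\to-\infty$. Exchanging the two pairs and replacing $a$ by $-a$ if necessary, assume that the copula of $(V,Y)$ collapses. By tightness of the other copula,
$$\mathrm P(Y\le z-av\mid V=v)\to L(z)\in(0,1)$$
for all $z$, with $L$ strictly increasing. Lemma B.4(ii) then gives
$$S(z-av)/G^*(v)\to\psi(z)\in(0,\infty),$$
where $S$ is the distribution or survival function of $Y$ and $\psi$ is strictly monotone. Replacing $(v,z)$ by $(v-h,z-ah)$ leaves the numerator unchanged. Therefore, for $h>0$,
$$G^*(v-h)/G^*(v)\to\psi(z)/\psi(z-ah).$$
The limit is positive, at most one, and different from one. So the left tail is exponential. The same argument applies to the right tail, contradicting Assumption 1. $\square$

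**Proof of Corollary 4.2.** Suppose that $(HF_t,HF_{t+1})$ has an M-vine copula from $\mathcal A$. The density of $HF_t$ is continuous and positive on $\mathbb R^K$. Dividing it by the copula density shows that the product of its marginal densities has a continuous positive version. By Fubini's theorem, so does each marginal density. Theorem 4.1, whose proof uses only two dates, then shows that $H$ is a scaled permutation.

For (i), Gibbs' inequality shows that a maximizer reproduces the true density, so the preceding paragraph applies.

For (ii), ergodicity and the assumed approximation give $\widehat\nu\to\nu_0$ weakly in probability, where $\nu_0$ is the block law of $R_0F_t$. The function $\Delta$ is jointly continuous. Indeed, $C_\vartheta$ is continuous in total variation by Scheffé's lemma, and weak convergence of margins implies almost everywhere convergence of their quantile functions. By compactness, the minimizers approach the zero set of $\Delta(\nu_0,\cdot,\cdot)$ in probability. On that set, $HR_0$ is a scaled permutation. $\square$

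## Appendix B. Technical lemmas

Up to reflection, every copula in $\mathcal A$ other than independence appears in the table below. We put $\lambda=-\theta$ for Clayton and Frank, and $\lambda=\theta$ for Joe, which is listed with both arguments reflected. For Clayton and Joe, $\mu=1/\lambda-1<0$. The derivative $\partial_1C$ follows by symmetry.

| Family | $x,\ y$ | $q$ | $\partial_2C(u,w)$ | $c(u,w)$, up to a constant |
|---|---|---|---|---|
| Clayton | $u^\lambda,\ w^\lambda$ | $x+y-1$ | $(y/w)q^\mu$ | $(xy)^{-\mu}q^{\mu-1}$ |
| Joe | $u^\lambda,\ w^\lambda$ | $x+y-xy$ | $1-(1-x)(y/w)q^\mu$ | $(xy)^{-\mu}q^{\mu-1}(q+\lambda-1)$ |
| Frank | $e^{\lambda u},\ e^{\lambda w}$ | $(x-1)(y-1)+e^\lambda-1$ | $y(x-1)/q=1-(e^\lambda-x)/q$ | $xy\,q^{-2}$ |

We call $x$ and $y$ the *charts* of the two arguments. In each row, $q$ has degree one in $x$, and its root $x=\omega(y)$ is a non-constant Möbius function of $y$.

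**Lemma B.1.** *Consider two non-resonant $m\times n$ arrays with $m\ge2$. If (2.3) holds near a point, for local real-analytic diffeomorphisms $\Psi$ and $\Psi'$, then $dr_1\wedge d\widetilde r_1=0$ near that point.*

**Proof.** Suppose not. We work in the field of complex meromorphic germs at the point. The symbol $\partial$ ranges over the partial derivatives in $r$ and $s$, and a differential subfield is one stable under all of them. Let $\mathbb F$ be the differential subfield generated by the germs that depend only on $r$ or only on $s$. It contains the coordinates $\widetilde r$ and $\widetilde s$.

We use the criterion of Kolchin (1968):

(K) Let $\mathbb E\supset\mathbb C$ be a differential subfield, and let $Z_1,\dots,Z_k$ be non-zero with all $\partial Z_i/Z_i\in\mathbb E$. If the $Z_i$ are algebraically dependent over $\mathbb E$, then a non-trivial product of their integer powers lies in $\mathbb E$.

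To see this, take a polynomial relation with the fewest terms, divide by one term and differentiate. Minimality forces the ratios of the terms to be constant.

*Step 1: generators.* Cell $(i,j)$ sends its two outputs to its successors $(i,j+1)$ and $(i+1,j)$, when these exist. We treat the cells of both arrays one at a time, each after its predecessors, and adjoin generators to $\mathbb F$. When a cell is treated, its reflected arguments $u,w$ and its charts $x,y$ are already in the field. Write $\lambda_1,\lambda_2$ for the parameters of its successors.

For a Frank cell, the outputs are rational in $x$ and $y$. We adjoin the charts that the successors form from these outputs, and call them the *first batch*.

For a Clayton or Joe cell, put $z=q^\mu$. After reflection, output $k$ equals $\gamma_kz$ or $1-\gamma_kz$, where $\gamma_k\ne0$ is already in the field. The *first batch* consists of $z$ and those successor charts of the form $(\gamma_kz)^{\lambda_k}$. The *second batch* consists of the other successor charts. These are $(1-\gamma_kz)^{\lambda_k}$ or constant multiples of $\exp(\pm\lambda_k\gamma_kz)$. The table shows that $\gamma_1/\gamma_2$ is non-constant, since $du\wedge dw\ne0$.

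The logarithmic derivatives of each batch lie in the field constructed before it. We shall prove by induction that the generators of the two arrays together are algebraically independent over $\mathbb F$.

*Step 2: products within a first batch.* A non-trivial product of integer powers of a first batch has the form
$$Y=S\,q^\nu\exp(N/q). \tag{B.1}$$
Here $S$ is a constant times a product of real powers of terms $\pm(x-c)$ and $\pm(y-c)$ with constant $c$. The polynomial $N$ has degree at most one in each chart. Moreover,
$$N(\omega(y),y)\not\equiv0,\quad\text{or else}\quad N=0\text{ and }\nu\notin\mathbb Q. \tag{B.2}$$

For a Clayton or Joe cell, $N=0$ and $\nu=\mu(n_0+n_1\lambda_1+n_2\lambda_2)$ for integers not all zero. Only Clayton and Joe successors occur in this sum, so $\nu$ is irrational by non-resonance.

For a Frank cell, suppose first that a Frank successor has a non-zero exponent. Then $N=k_1y(x-1)+k_2x(y-1)$ with $(k_1,k_2)\ne0$, and
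$$N(\omega(y),y)=k_1(1-e^\lambda)\frac{y}{y-1}+k_2(y-e^\lambda)\not\equiv0.$$
Otherwise $N=0$, and $\nu=-(n_1\lambda_1+n_2\lambda_2)$ is irrational.

*Step 3: the two corner cells.* We begin by adjoining the first batches of both cells $(1,1)$. If they were jointly dependent, (K) would give $Y\widetilde Y\in\mathbb F$ with at least one non-trivial product. By symmetry, assume that $Y$ is non-trivial. Write $Y\widetilde Y=M_1/M_2$, where each $M_i$ is a finite sum of products $f(r)h(s)$ of analytic germs.

Choose a nearby point $r^*$ at which $dr_1\wedge d\widetilde r_1\ne0$ and $M_2(r^*,\cdot)\not\equiv0$. Take an analytic curve through $r^*$ on which $\widetilde r_1$ is constant and the chart $x$ of $r_1$ is a coordinate. For fixed $s$, $\widetilde Y$ is constant on this curve. Hence the restrictions of $Y(\cdot,s)$ to the curve, for all $s$ with $M_2(r^*,s)\ne0$, lie in a single finitely generated field over $\mathbb C$.

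By (B.1), up to constants and one fixed function of $x$, these restrictions are
$$(x-\omega)^\nu\exp\{\zeta/(x-\omega)\},$$
where the numbers $\omega$ and $\zeta$ depend on $s$. By (B.2), we can choose infinitely many $s$ with distinct $\omega$ such that either $\zeta\ne0$ for all of them, or $\zeta=0$ and $\nu$ is irrational. The logarithmic derivative of any non-trivial product of these functions has a double pole or an irrational residue. So no such product is rational. By (K), the functions are algebraically independent over $\mathbb C(x)$. This is impossible in a finitely generated field.

*Step 4: poles of logarithmic derivatives.* Suppose that the generators adjoined so far are independent. Let $t$ be one of them, either a chart of an untreated cell or the element $z$ of a cell whose second batch is still to come. By Step 1, $t$ does not occur in the logarithmic derivative of any generator adjoined so far. The current field is therefore $\mathbb E(t)$, where $\mathbb E$ is the differential field generated by $\mathbb F$ and the other generators, and $\partial t/t\in\mathbb E$.

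Thus $\partial$ acts on $\mathbb E[t]$ without raising degrees. For non-zero $f\in\mathbb E(t)$ and non-zero $\omega\in\mathbb E$, it follows that:

(a) $\partial f/f$ has no pole at $t=\infty$;

(b) $\partial f/f-k\,\partial(t-\omega)/(t-\omega)$ has no pole at $t=\omega$, where the integer $k$ is the order of $f$ there;

(c) for some $\partial$, the polynomial $\partial(t-\omega)$ does not vanish at $t=\omega$.

For (c), the value in question is $\omega\,\partial\log(t/\omega)$, and $t/\omega$ is non-constant.

*Step 5: the induction.* Consider a second batch, and take $t=z$. If the batch were dependent, (K) would place a non-trivial product in $\mathbb E(z)$. A factor $(1-\gamma_kz)^{n_k\lambda_k}$ with $n_k\ne0$ contradicts (b) and (c) at $z=1/\gamma_k$, because $\lambda_k$ is irrational and $\gamma_1\ne\gamma_2$. Without such a factor, the product is a constant times $\exp(\gamma z)$, where $\gamma\ne0$ because $\gamma_1/\gamma_2$ is non-constant. Some $\partial(\gamma z)$ is then a non-zero multiple of $z$, contradicting (a).

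Next consider the first batch of a cell other than $(1,1)$. At least one of its charts is a generator. By symmetry call it $x$, and take $t=x$. The root $\omega(y)$ is non-constant, so $\partial S/S$ in (B.1) has no pole there. Choose $\partial$ as in (c). By (B.2), $\partial Y/Y$ either has a double pole at $x=\omega(y)$, or has the form in (b) with an irrational $k$. Hence $Y\notin\mathbb E(x)$, and (K) gives independence.

*Step 6: the contradiction.* Treat every cell except the last cell $(m,n)$ of the true array. Since $m\ge2$, one of its charts, say $x$, is a generator. Write the field as $\mathbb E(x)$ as in Step 4. Then $\mathbb E$ contains $\partial\log c$ for every other cell of both arrays. By (2.2) and (2.3), it also contains $\partial\log c_{mn}$.

By the table, however, $\partial\log c_{mn}$ equals $(\mu-1)\partial q/q$ or $-2\,\partial q/q$, plus terms with no pole at $x=\omega(y)$. By (c), it has a pole there for some $\partial$. This is a contradiction. $\square$

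**Lemma B.2.** *For a non-resonant $m\times n$ array, there are points $s^1,\dots,s^m$ such that $r\mapsto(\kappa(r,s^k))_{k\le m}$ has a non-zero Jacobian determinant on a dense open set. The same holds with rows and columns exchanged.*

**Proof.** By analyticity, it suffices that the gradients $\nabla_r\kappa(r,s)$ span $\mathbb R^m$ for one $r$ as $s$ varies. Suppose they never do. Near a point where their span has maximal dimension, there is a non-vanishing analytic vector field $\xi(r)$ with $\xi\kappa(\cdot,s)=0$ for all $s$. We exclude this by induction on $m$.

If $m=1$, then $\kappa$ does not depend on $r$. Integrating out $s_2,\dots,s_n$ shows that $C_{11}$ is the independence copula, which is excluded.

If $m\ge2$, the local flow of $f\xi$ preserves $\kappa$ for every analytic function $f(r)$. Apply Lemma B.1 to this flow, with $\Psi'$ the identity, and differentiate at time zero. This gives $\partial(f\xi_1)/\partial r_2=0$. Taking $f=1$ and $f=r_2$ yields $\xi_1=0$. By (A.1), for fixed $r_1$ the field $\xi$ then annihilates $\kappa_-$, contrary to the induction hypothesis. $\square$

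For the next lemma, let $\mathbb K$ be a field of characteristic zero and $\mathbb M$ the fraction field of $\mathbb K[[x_1,\dots,x_d]]$. For a tuple $w$ of series without constant term, let $\mathcal S(w)$ be the set of formal power series in $w$.

**Lemma B.3.** *Let $\alpha,\beta$ be series without constant term, with $d\alpha\wedge d\beta\ne0$. Let $h_0\ne0$, $h_1,h_2$ and $v_1,\dots,v_N$ belong to $\mathbb M$. Suppose that, for every monomial $f$ of degree at least two,*
$$h_0\,\partial_1\partial_2f(\alpha,\beta)+h_1\,\partial_1f(\alpha,\beta)+h_2\,\partial_2f(\alpha,\beta)\in\sum_{l=1}^Nv_l\,\mathcal S(w_l). \tag{B.3}$$
*Then, for some $l$, both $d\alpha$ and $d\beta$ lie in the $\mathbb M$-span of the differentials of $w_l$.*

**Proof.** Otherwise, for each $l$ there is a vector field $\xi_l$ with coefficients in $\mathbb M$ that annihilates $w_l$ but not both $\alpha$ and $\beta$.

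For $v\ne0$, the operator $\xi_l-\xi_l(v)/v$ annihilates $v\,\mathcal S(w_l)$. It maps any other space $v'\mathcal S(w_l)$ into a single space of that form. For $k\ne l$, it maps $v'\mathcal S(w_k)$ into a finite sum of spaces $v''\mathcal S(w_k)$. Removing the spaces for $l=1,\dots,N$ in turn, we obtain a product $L$ of finitely many such operators that annihilates the right side of (B.3). Let $\xi^1,\dots,\xi^n$ be their vector fields.

Applying $L$ to the left side gives
$$\sum_{k+l\le n+2}B_{kl}\,\partial_1^k\partial_2^lf(\alpha,\beta)=0,$$
with $B_{kl}\in\mathbb M$ independent of $f$. Take $f(\alpha,\beta)=\alpha^i\beta^j$ for all $i,j\ge1$ and divide by $\alpha^i\beta^j$. Products of falling factorials in $i$ and $j$ are linearly independent polynomials, so every $B_{kl}$ is zero. But the terms of top order satisfy
$$\sum_{k+l=n+2}B_{kl}\,t_1^kt_2^l=h_0\,t_1t_2\prod_{i=1}^n\big(t_1\,\xi^i\alpha+t_2\,\xi^i\beta\big)\ne0,$$
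a contradiction. $\square$

**Lemma B.4.** *Let $(U,W)$ have a copula $C\in\mathcal A$.*

*(i) For fixed $w$, the functions $\partial_2C(\epsilon,w)$ and $1-\partial_2C(1-\epsilon,w)$ are each asymptotic to a positive constant times a positive power of $\epsilon$ as $\epsilon\to0$.*

*(ii) Condition on $U=\epsilon$ or on $U=1-\epsilon$, and let $\epsilon\to0$. At each of these two ends, one of the following holds:*

- *$C$ is* tight*: the distribution function of $W$ converges to an increasing homeomorphism of $(0,1)$.*
- *$C$* collapses*: the distribution function of $W/\epsilon$, or of $(1-W)/\epsilon$, converges to an increasing homeomorphism from $(0,\infty)$ onto $(0,1)$.*

*The copula collapses at no more than one end.*

**Proof.** The statements are invariant under reflections and trivial for independence, so we use the table. In (i), the exponent at $0$ is $1-\lambda$ for Clayton, $\lambda$ for Joe and $1$ for Frank. The exponent at $1$ is always $1$.

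In (ii), the Frank density is continuous and positive on the closed square, so both ends are tight. For Clayton and Joe, $\partial_1C(u,w)$ tends to $w^{1-\lambda}$ and $w^\lambda$, respectively, as $u\to1$. At the other end, $\partial_1C(\epsilon,\epsilon z)$ tends to $(1+z^\lambda)^\mu$ for Clayton and to $1-(1+z^\lambda)^\mu$ for Joe. Both limits increase continuously from $0$ to $1$. $\square$
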